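\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}

\title{When does illiquidity reduce risky investment?\\
The Merton proportion under regime-switching trading times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor with power utility $c^p/p$, $0<p<1$, consumes out of cash and trades a Black--Scholes stock of volatility $\sigma$ only at the jumps of a Cox process driven by a finite Markov chain. We ask whether she always rebalances to less than the Merton proportion $\pi_M\in(0,1)$. Let $\kappa$ be the Merton consumption rate. For $\pi_M$ outside the interval $(\frac12,\frac{1+p(1-p)}2)$, we prove that this holds for every chain, all trading intensities and every regime if and only if
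\[
\kappa\ \ge\ \sigma^2(1-\pi_M)(2\pi_M-1).
\]
Inside that interval the inequality is still necessary, and we give an explicit sufficient condition. It follows that, for given $p$, $\sigma$ and $\kappa$, the property holds for all $\pi_M$ exactly when $\kappa\ge\sigma^2/8$. For Poisson trading times, we also show that the optimal proportion is nondecreasing in the intensity if $\kappa\ge\sigma^2$, and that this monotonicity, observed in earlier numerical work, fails whenever the displayed inequality fails. The main tool is a weighted reflection of the marginal values about the Merton proportion.
\end{abstract}

\noindent{\bf Key words:} Optimal consumption, random trading times, regime-switching models, comparative statics, maximum principle.

\smallskip
\noindent{\bf MSC Classification (2020):} 91G10, 93E20, 35B50, 60G55.

\section{Introduction}

In the model of Merton \cite{mer}, an agent with power utility keeps a constant proportion $\pi_M$ of her wealth in the stock. In an illiquid market she has to wait for an opportunity to trade. Rogers and Zane \cite{rz} and Matsumoto \cite{mat03,mat06} describe these opportunities by a Poisson process, and Pham and Tankov \cite{pt} assume in addition that the price is seen only at trading times. Temporary market freezes are studied in \cite{dks,lm}. Gassiat, Gozzi and Pham \cite{ggp} let the trading intensity follow a Markov chain. For power utility they show that, in regime $i$, the agent rebalances to a constant proportion $\pi_i^*$, determined by a system of nonlinear differential equations. Recent work \cite{gc,gk} adds transaction costs.

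A basic question is the direction in which illiquidity moves the portfolio. One expects a smaller position in the illiquid asset, and the calibrations of Ang, Papanikolaou and Westerfield \cite{apw}, in a model that also has a liquid stock, show a large reduction. In the experiments of \cite[Section 5.3]{ggp}, the optimal proportion grows with the intensity when there is one regime, and no simple pattern is seen with two. The analytical results on this question that we know of are expansions for large intensities \cite{rz,mat03,mat06,gc}, or concern two-state models of a freeze \cite{dks,lm}. They do not give the sign of $\pi_i^*-\pi_M$ at an arbitrary intensity, or for a general chain.

In this paper we determine when this sign is negative for all liquidity regimes at once. We use the model of \cite{ggp} with a continuous stock price and utility $c^p/p$, $0<p<1$. Suppose first that the drift and the volatility $\sigma$ do not depend on the regime, let $\pi_M\in(0,1)$, and let $\kappa$ be the Merton consumption rate. The condition is
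\begin{equation}\label{cond}
\kappa\ \ge\ \sigma^2(1-\pi_M)(2\pi_M-1).
\end{equation}
If it fails, then $\pi^*>\pi_M$ for all large Poisson intensities. If it holds and $\pi_M\notin(\frac12,\frac{1+p(1-p)}2)$, then $\pi_i^*<\pi_M$ in every regime, whatever the number of regimes, the switching rates and the trading intensities (Theorem \ref{thmiff}). The excluded interval is contained in $(\frac12,\frac58)$. There we prove the same conclusion under a stronger explicit condition, which is enough to show that $\sigma^2/8$ is the exact threshold uniformly in $\pi_M$. The sufficient conditions extend to regime-dependent drifts and volatilities, with the largest Merton proportion as the bound (Theorem \ref{thmmain}). Finally, the monotonicity observed in \cite{ggp} for one regime is false when \eqref{cond} fails, and we prove it when $\kappa\ge\sigma^2$ (Theorem \ref{thmmono}).

Heuristically, \eqref{cond} compares two effects. Between trades, consumption depletes cash and pushes the stock proportion $z$ up at speed $\kappa z$, which is a reason to start low. The proportion also fluctuates, with variance rate $\sigma^2z^2(1-z)^2$. For $z>\frac12$ this rate decreases in $z$, which is a reason to start high. This comparison concerns only very short waiting times. Our main result is that, outside the interval above, the same inequality also covers long spells of illiquidity, during which the portfolio moves far from its target and consumption is cut severely.

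The proof compares the marginal values of cash and stock at two portfolios that are mirror images about $\pi_M$ in log-odds. The idea of comparing a solution with its reflection by the maximum principle comes from the method of moving planes, see \cite{bn}. Our system is not symmetric, and the main work is to find a weight for which consumption compensates for the asymmetry. We also use the concavity of the consumption function, which we obtain by the argument of Carroll and Kimball \cite{ck}.

Section 2 recalls the model and the results of \cite{ggp} that we need. Section 3 collects properties of the marginal values. Section 4 proves the comparison with the Merton proportion. Section 5 treats Poisson trading times and shows that the threshold is sharp. Two technical proofs are given in the appendices.

\section{The market model}

Let $I$ be an observable Markov chain on $\{1,\dots,d\}$ with generator $Q=(q_{ij})$. Trading is possible at the jump times $\tau_1<\tau_2<\cdots$ of a Cox process $N$ with intensity $\lambda_{I_t}$, where $\lambda_i>0$. The interest rate is zero, and the stock price satisfies
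\[
dS_t=S_t(b_{I_t}dt+\sigma_{I_t}dW_t),\qquad S_0=1,
\]
where $b_i\in\R$, $\sigma_i>0$, and the Brownian motion $W$ is independent of $(I,N)$. This is the model of \cite{ggp} without price jumps at the changes of regime.

The agent chooses an adapted consumption rate $c\ge0$ and predictable trades $\zeta$. Her holdings of cash and stock evolve as
\[
dX_t=-c_t\,dt-\zeta_t\,dN_t,\qquad dY_t=Y_{t^-}\,dS_t/S_t+\zeta_t\,dN_t,
\]
and must remain nonnegative. Fix $p\in(0,1)$, and put $\gamma=1-p$ and $U(c)=c^p/p$. Starting from $(I_0,X_0,Y_0)=(i,x,y)$, her value function is
\[
v_i(x,y)=\sup_{(\zeta,c)}\E\int_0^\infty e^{-\rho t}U(c_t)\,dt .
\]
As in \cite{ggp}, we assume throughout that
\[
\kappa:=\frac{\rho-k(p)}\gamma>0,\qquad\text{where}\quad
k(p)=\max_{i,\;0\le z\le1}\Big(pb_iz-\frac12p\gamma\sigma_i^2z^2\Big).
\]
If $b_i=b$ and $\sigma_i=\sigma$ for all $i$, and $\pi_M=b/(\gamma\sigma^2)$ lies in $(0,1)$, then $\pi_M$ and $\kappa$ are the optimal proportion and the optimal ratio of consumption to wealth in Merton's problem.

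The following facts are contained in Propositions 3.1, 3.2, 4.1, 5.1, 5.2 and Lemma 3.2 of \cite{ggp}. The upper bound on $\varphi_i$ is their Proposition 3.1, applied to the supersolution $\kappa^{-\gamma}U(x+y)$.

\begin{Proposition}[\cite{ggp}]\label{known}
Each $v_i$ is continuous, concave and nondecreasing on $\R_+^2$, and
$v_i(x,y)=U(x+y)\varphi_i(\frac y{x+y})$. The function $\varphi_i$ is concave and continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $\bar\varphi_i:=\max\varphi_i\le\kappa^{-\gamma}$ and $z\varphi_i'(z)\to0$ as $z\to0$. On $(0,\infty)^2$, the function $x^\gamma\partial_xv_i$ is bounded below by a positive constant, and
\begin{equation}\label{hjb}
(\rho+\lambda_i-q_{ii})v_i-b_iy\partial_yv_i-\tfrac12\sigma_i^2y^2\partial_{yy}v_i-\gamma U(C_i)
=\sum_{j\ne i}q_{ij}v_j+\lambda_i\bar\varphi_iU(x+y),
\end{equation}
where $C_i=(\partial_xv_i)^{-1/\gamma}$. Moreover,
\begin{gather}
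(\rho+\lambda_i-q_{ii})\varphi_i(0)-\gamma\varphi_i(0)^{-p/\gamma}=\sum_{j\ne i}q_{ij}\varphi_j(0)+\lambda_i\bar\varphi_i,\label{bdry}\\
v_i(x,y)=\sup_{\int_0^{\tau_1}c\,\le\, x}\E\Big[\int_0^{\tau_1}e^{-\rho t}U(c_t)dt+e^{-\rho\tau_1}\bar\varphi_{I_{\tau_1}}U\Big(x-\int_0^{\tau_1}c_tdt+yS_{\tau_1}\Big)\Big].\label{dpp}
\end{gather}
In regime $i$ it is optimal to consume at rate $C_i(X_t,Y_t)$ and, at trading times, to rebalance to a proportion $\pi_i^*$ that maximizes $\varphi_i$.
\end{Proposition}

For $z\in(0,1)$ we write $a=z(1-z)$ and
\[
A_i(z)=\partial_xv_i(1-z,z),\quad B_i(z)=\partial_yv_i(1-z,z),\quad G_i=A_i-B_i,\quad c_i=A_i^{-1/\gamma}.
\]
Thus $G_i$ is the marginal gain from turning stock into cash, and $c_i$ is consumption per unit of wealth. It extends continuously to $0$, with $c_i(0)=\varphi_i(0)^{-1/\gamma}$. By homogeneity,
\begin{equation}\label{ident}
\varphi_i=(1-z)A_i+zB_i,\qquad \varphi_i'=-pG_i,\qquad A_i=\varphi_i+zG_i,\qquad A_i'=\gamma G_i+zG_i'.
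\end{equation}
Equation \eqref{hjb} becomes
\begin{multline}\label{ode}
\big(\rho+\lambda_i-q_{ii}-pb_iz+\tfrac12p\gamma\sigma_i^2z^2\big)\varphi_i-a(b_i-\gamma\sigma_i^2z)\varphi_i'-\tfrac12\sigma_i^2a^2\varphi_i''-\gamma A_i^{-p/\gamma}\\
=\sum_{j\ne i}q_{ij}\varphi_j+\lambda_i\bar\varphi_i .
\end{multline}
Since $A_i>0$, the functions $\varphi_i$ are smooth on $(0,1)$. Differentiating \eqref{ode} gives
\begin{multline}\label{Geq}
(\rho+\lambda_i-q_{ii})G_i=\tfrac12\sigma_i^2(a^2G_i')'+\big[a(b_i-\gamma\sigma_i^2z)G_i\big]'+\big(pb_iz-\tfrac12p\gamma\sigma_i^2z^2\big)G_i\\
+(\gamma\sigma_i^2z-b_i)\varphi_i+c_iA_i'+\sum_{j\ne i}q_{ij}G_j .
\end{multline}

\section{Some properties of the marginal values}

The results of this section need no assumption beyond $\kappa>0$.

\begin{Proposition}\label{concave}
For each $i$, the consumption function $C_i$ is concave on $(0,\infty)^2$.
\end{Proposition}
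\begin{proof} See Appendix A. \end{proof}

\begin{Lemma}\label{shape}
Fix a regime and omit its index. Let $z\in(0,1)$.
\begin{itemize}
\item[\bf(1)] We have $\partial_{xy}v\le0$. The function $(1-z)^\gamma A$ is nonincreasing, while $z^\gamma B$ and $c/(1-z)$ are nondecreasing.
\item[\bf(2)] For $z'\in[0,1)$, $\ \varphi(z')\le\varphi(z)^\gamma\,[(1-z')A(z)+z'B(z)]^p$.
\item[\bf(3)] $\displaystyle \frac c{1-z}\ge\kappa\Big[1+\frac z{1-z}\Big(\frac BA\Big)^{1/\gamma}\Big]$.
\item[\bf(4)] The function $H=U(C)-c(0)v$ satisfies $H\le0$ and $\partial_xH\ge0\ge\partial_yH$. At $(1-z,z)$,
\[
\gamma(\partial_xH-\partial_yH)=cA'-\gamma c(0)G\ \ge\ 0 .
\]
\end{itemize}
\end{Lemma}

\begin{proof}
{\bf(1)} A positive concave function on $(0,\infty)^2$ is nondecreasing in each variable. Applied to $C$, this gives $\partial_{xy}v\le0$. The other statements follow from $(1-z)^\gamma A=\partial_xv(1,\frac z{1-z})$ and $z^\gamma B=\partial_yv(\frac{1-z}z,1)$.

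{\bf(2)} Let $D$ be the expression in brackets. The tangent plane of $v$ at $(1-z,z)$, evaluated at $k(1-z',z')$, gives $k^p\varphi(z')\le\gamma\varphi(z)+pkD$ for $k>0$. Take $k=\varphi(z)/D$.

{\bf(3)} The derivative of $\xi\mapsto pv(1,\xi^{1/p})$ is $\partial_yv(\xi^{-1/p},1)$, which is nondecreasing by (1). Hence $pv$, as a function of $(x^p,y^p)$, is homogeneous of degree one and convex. It lies above its tangent planes, so that for all $z'$,
\[
\kappa^{-\gamma}\ge\varphi(z')\ge(1-z)^\gamma A(z)(1-z')^p+z^\gamma B(z)z'^p .
\]
Maximizing over $z'$ yields $(1-z)A^{1/\gamma}+zB^{1/\gamma}\le1/\kappa$, which is (3).

{\bf(4)} By concavity, $\partial_xC=c-zc'\ge c(0)$. Hence $\partial_xH=(\partial_xC-c(0))\partial_xv\ge0$. At $(1-z,z)$ we have $pH=A^{-p/\gamma}-\varphi(0)^{-1/\gamma}\varphi$, which is nonpositive by (2) with $z'=0$. Then $y\partial_yH=pH-x\partial_xH\le0$. The last identity is obtained by differentiating $H(1-z,z)$.
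\end{proof}

\begin{Lemma}\label{zero}
The function $z^{1+\gamma}G_i'$ is nonnegative and nondecreasing. The maximizer $\pi_i^*$ is unique and smaller than $1$, and $G_i(z)$ has the sign of $z-\pi_i^*$. If $\pi_i^*>0$, then $G_i'(\pi_i^*)>0$ and $c_i(\pi_i^*)>\kappa$.
\end{Lemma}

\begin{proof}
We have $G_i'\ge0$ because $\varphi_i$ is concave. The function $A_i=c_i^{-\gamma}$ is convex by Proposition \ref{concave}, and $A_i''=z^{-\gamma}(z^{1+\gamma}G_i')'$. This proves the first statement.

Suppose that $G_i(z_0)=G_i'(z_0)=0$ for some $z_0\in(0,1)$. Then $G_i=0$ on $(0,z_0)$, where $\varphi_i$ is a positive constant and \eqref{Geq} reads $(\gamma\sigma_i^2z-b_i)\varphi_i+\sum_{j\ne i}q_{ij}G_j=0$. The left side is strictly increasing, which is impossible. So $G_i$ has at most one zero, and this zero is simple. Also $G_i=(A_i-\varphi_i)/z\to\infty$ as $z\to1$, by the lower bound on $x^\gamma\partial_xv_i$.

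Finally, let $\pi_i^*>0$, so that $c_i(\pi_i^*)=\bar\varphi_i^{-1/\gamma}\ge\kappa$. If equality held, then $\varphi_j\le\bar\varphi_i$ for all $j$, and \eqref{ode} at $\pi_i^*$ would give $\frac12\sigma_i^2a^2\varphi_i''\ge(\rho-k(p)-\gamma\kappa)\bar\varphi_i=0$. This contradicts $G_i'(\pi_i^*)>0$.
\end{proof}

\section{Comparison with the Merton proportion}

Put $\bar\pi=\max_ib_i/(\gamma\sigma_i^2)$ and $\bar\sigma=\max_i\sigma_i$, and define
\[
\Gamma(\pi)=\begin{cases}
0, & 0<\pi\le\frac12,\\[1mm]
(1-\pi)\big(\pi-\frac12+\frac{p\gamma}2\big), & \frac12<\pi<\frac{1+p\gamma}2,\\[1mm]
(1-\pi)(2\pi-1), & \frac{1+p\gamma}2\le\pi<1 .
\end{cases}
\]
Since $p\gamma\le\frac14$, the maximum of $\Gamma$ is $\Gamma(\frac34)=\frac18$.

\begin{Theorem}\label{thmmain}
Assume that $0<\bar\pi<1$ and $\kappa\ge\bar\sigma^2\Gamma(\bar\pi)$. Then $\pi_i^*<\bar\pi$ for every $i$, whatever the generator $Q$ and the intensities $\lambda_1,\dots,\lambda_d>0$.
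\end{Theorem}

\begin{Remark}
An equivalent conclusion is that $\partial_yv_i<\partial_xv_i$ whenever the stock proportion lies in $[\bar\pi,1)$. In every regime, an agent holding such a portfolio would therefore accept less than the quoted price for an immediate marginal sale. For $\bar\pi\ge1$, the inequality $\pi_i^*<\bar\pi$ is already in Lemma \ref{zero}.
\end{Remark}

\subsection{Mirror portfolios}

Fix $\pi\in(0,1)$ and put $m=\pi-\frac12$. We use the coordinate $s\in\R$ defined by
\[
z(s)=\frac{\pi e^s}{1-\pi+\pi e^s},
\]
and a dot denotes $d/ds=a\,d/dz$. For $s>0$, let $z_\pm=z(\pm s)$. Define $\mu$, $h$ and $\Delta_\pm$ by
\[
z_\pm=\tfrac12+\mu\pm h,\qquad \Delta_\pm=|z_\pm-\pi|=h\mp(m-\mu).
\]
With $E_+=1-\pi+\pi e^s$ and $E_-=\pi+(1-\pi)e^s$, direct calculation gives
\begin{gather}
\Delta_\pm=\frac{\pi(1-\pi)(e^s-1)}{E_\pm},\qquad 2h=\frac{\pi(1-\pi)(e^{2s}-1)}{E_+E_-},\qquad \mu=\frac{me^s}{E_+E_-},\qquad \dot\mu=-2\mu h,\label{mirror}\\
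\frac d{ds}\log\frac{\Delta_-}{\Delta_+}=2\mu,\qquad \frac d{ds}\log\frac{z_+}{z_-}=1-2\mu,\qquad \frac d{ds}\log\frac{1-z_-}{1-z_+}=1+2\mu .\label{logs}
\end{gather}
In particular, $\mu$ lies between $0$ and $m$.

\subsection{The case $\bar\pi\le1/2$}

\begin{Proposition}\label{low}
If $0<\bar\pi\le\frac12$, then $\pi_i^*<\bar\pi$ for all $i$.
\end{Proposition}

\begin{proof}
Take $\pi=\bar\pi$, $\mathcal T=(1-\pi)y\partial_y-\pi x\partial_x$ and $\beta=\frac12-\gamma\pi\ge\frac p2$. By homogeneity we may write
\[
\mathcal Tv_i(x,y)=x^{p-\beta}y^\beta F_i(s),\qquad z(s)=\frac y{x+y}.
\]
Then $F_i(0)$ is a negative multiple of $G_i(\pi)$. Since $|\mathcal Tv_i|\le pv_i$, we have $F_i=O(e^{\beta|s|})$.

In \eqref{hjb}, substitute $U(C_i)=H_i+c_i(0)v_i$ and apply $\mathcal T$, which commutes with $y\partial_y$. By Lemma \ref{shape}(1), $\mathcal T(y\partial_yv_i)=(1-\pi)py\partial_yv_i-xy\partial_{xy}v_i\ge0$. Replacing $b_i$ by the larger number $\gamma\sigma_i^2\pi$ therefore gives
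\begin{equation}\label{MF}
\mathcal M_iF:=\alpha_iF_i-\tfrac12\sigma_i^2(\ddot F_i-\beta^2F_i)-\sum_{j\ne i}q_{ij}F_j\ \le\ \lambda_i\bar\varphi_if+\gamma x^{\beta-p}y^{-\beta}\,\mathcal TH_i,
\end{equation}
where $\alpha_i=\rho+\lambda_i-q_{ii}-\gamma c_i(0)$ and $f=(z-\pi)(1-z)^{\beta-p}z^{-\beta}$. We have $\mathcal TH_i\le0$ by Lemma \ref{shape}(4). By \eqref{logs},
\[
\frac d{ds}\log\frac{f(s)}{|f(-s)|}=-2\mu+(p-\beta)(1+2\mu)-\beta(1-2\mu)=2\gamma(m-\mu)\le0 ,
\]
so that $f(s)+f(-s)\le0$. Hence $Z_i(s)=F_i(s)+F_i(-s)$ satisfies $\mathcal M_iZ\le0$ on $\R$.

By \eqref{bdry}, the functions $\Psi_i=\varphi_i(0)\cosh(\beta's)$ satisfy $\mathcal M_i\Psi>0$ for some $\beta'>\beta$. If $\theta=\sup_{i,s}Z_i/\Psi_i$ were positive, it would be attained, and at the point of contact $\mathcal M_i(Z-\theta\Psi)\ge0$. This is impossible, so $Z_i\le0$ for all $i$.

Suppose that $Z_i(0)=0$. Then $\mathcal M_iZ(0)\ge0$. On the other hand $G_i(\pi)=0$, so $\gamma(\partial_xH_i-\partial_yH_i)=\pi c_i(\pi)G_i'(\pi)>0$ at $(1-\pi,\pi)$. Thus $\mathcal TH_i<0$ there, and \eqref{MF} gives $\mathcal M_iZ(0)<0$. We conclude that $Z_i(0)<0$, that is, $G_i(\pi)>0$.
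\end{proof}

\subsection{The case $\bar\pi>1/2$}

For $m>0$ the even part of $f$ has the wrong sign, and we must use the size of the consumption term.

\begin{Proposition}\label{high}
Let $\frac12<\pi<1$, $\pi\ge\bar\pi$ and $\kappa\ge\bar\sigma^2\Gamma(\pi)$. Then $\max_i\pi_i^*\ne\pi$.
\end{Proposition}

\begin{proof}
Assume that $\max_i\pi_i^*=\pi$. Then $G_j(\pi)\ge0$, and $G_j>0$ on $(\pi,1)$, for all $j$.

\medskip\noindent{\it Step 1: the equation and the weight.}
The coefficient of $b_i$ on the right side of \eqref{Geq} is $(aG_i)'+pzG_i-\varphi_i=-(zB_i)'$, which is nonpositive by Lemma \ref{shape}(1). Replace $b_i$ by $\gamma\sigma_i^2\pi$, divide by $\sigma_i^2$ and pass to the variable $s$. With $u=z-\frac12$, we obtain
\begin{multline}\label{Gs}
\Lambda_iG_i\ \ge\ \tfrac12\ddot G_i-[u+\gamma(u-m)]\dot G_i+V(u)G_i+\gamma(z-\pi)\varphi_i\\
+\ell_i\big[\dot G_i+\gamma(1-z)G_i\big]+\sigma_i^{-2}\sum_{j\ne i}q_{ij}G_j .
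\end{multline}
Here $\Lambda_i$ is a constant whose value will not matter, and
\[
V(u)=\tfrac12\gamma(5+\gamma)u^2-\gamma(1+\gamma)mu,\qquad \ell_i=\frac{c_i}{\sigma_i^2(1-z)} .
\]
Introduce the constants
\[
m_0=\max\Big(m,\frac{p\gamma}2\Big),\qquad \delta=\gamma\min\Big(1-\pi,\frac p2\Big),\qquad \eta=\frac\delta{m_0},\qquad L_0=m+m_0 .
\]
Then $\Gamma(\pi)=(1-\pi)L_0$, $\ p\gamma(1-\pi)\le\delta\le\gamma(1-\pi)$ and $0<\eta\le1$. If $m<m_0$, then $1-\pi>\frac{1-p\gamma}2\ge\frac p2$, so $\eta=1$. In all cases, $\delta-\eta m=m_0-m$. Define the following functions of $s\ge0$:
\[
\omega=(p-\eta)\mu+\gamma m+\delta,\qquad K=\exp\Big(2\int_0^s\omega\Big),\qquad L=(2-\eta)\mu+\delta=L_0-(2-\eta)(m-\mu).
\]
We have $0<L\le L_0$ and $\omega-\mu=\gamma(m-\mu)+\eta(m_0-\mu)\ge0$. Moreover $\omega$ is affine in $\mu\in[0,m]$, with end values $\gamma m+\delta$ and $m_0$, both at least $p\gamma/2$. Together with \eqref{logs}, this shows that
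\begin{equation}\label{Kbounds}
K\ge\Delta_-/\Delta_+=E_+/E_-,\qquad K\ge e^{p\gamma s}.
\end{equation}
In Steps 2 to 5 we prove the reflection inequality
\begin{equation}\label{refl}
K(s)\,G_i(z_+)+G_i(z_-)\ge0\qquad\text{for all } s>0\text{ and all } i .
\end{equation}

\medskip\noindent{\it Step 2: a point of contact.}
Consider $\Theta_i(s)=-G_i(z_-)/(K(s)G_i(z_+))$. By Lemma \ref{zero}, it tends to $1$ or $-1$ as $s\to0$. As $s\to\infty$, we have $-G_i(z_-)\le B_i(z_-)=O(e^{\gamma s})$ by Lemma \ref{shape}(1). Also $e^{-\gamma s}G_i(z_+)$ stays away from zero, by the lower bound on $x^\gamma\partial_xv_i$. Since $K\to\infty$, we get $\limsup_{s\to\infty}\Theta_i\le0$.

If \eqref{refl} fails, then $\theta=\sup_{j,s}\Theta_j(s)>1$ is therefore attained at some $(i,s)$ with $s>0$. The functions $\Psi_j=\theta KG_j(z_+)+G_j(z_-)$ are nonnegative, and $\Psi_i$ vanishes at $s$. Until the end of Step 5 we work at this point, omit the index $i$, and write $G_\pm=G_i(z_\pm)$, and similarly for the other functions. Thus $G_+>0$ and $G_-=-\theta KG_+$.

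\medskip\noindent{\it Step 3: the equation at the point of contact.}
Let $t=\dot G_+/G_+\ge0$. The relations $\dot\Psi_i=0$ and $\ddot\Psi_i\ge0$ read
\[
\frac{\dot G_-}{|G_-|}=t+2\omega,\qquad \frac12\Big(\frac{\ddot G_+}{G_+}+\frac{\ddot G_-}{|G_-|}\Big)\ge-2\omega(t+\omega)-\dot\omega ,
\]
where $\dot G_-$ and $\ddot G_-$ are the derivatives of $G\circ z$ evaluated at $-s$. Divide \eqref{Gs} at $z_+$ by $G_+$, divide it at $z_-$ by $|G_-|$, and add. The left sides cancel. The other regimes contribute $\sigma_i^{-2}\sum_{j\ne i}q_{ij}\Psi_j/|G_-|\ge0$. By \eqref{Kbounds} and the concavity of $\varphi$, the terms in $\varphi$ contribute
\[
\gamma\Big(\frac{\Delta_+\varphi_+}{G_+}-\frac{\Delta_-\varphi_-}{|G_-|}\Big)\ge\gamma\Delta_+\frac{\varphi_+-\varphi_-}{G_+}\ge-2hp\gamma\Delta_+>-2h\delta .
\]
Put $T=t+\omega-\gamma h$ and $\nu=\omega-\gamma(\frac12-\mu)$. The consumption terms contribute
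\[
\Sigma=\ell_+[t+\gamma(1-z_+)]+\ell_-[t+2\omega-\gamma(1-z_-)]=\ell_+(T-\nu)+\ell_-(T+\nu).
\]
Since $\omega+\mu+\gamma(\mu-m)=L$ and $V(\mu+h)-V(\mu-h)=2hV'(\mu)$, we find
\[
0>\Sigma-2L(t+\omega)-\dot\omega+2h\big[(1+\gamma)\omega+V'(\mu)-\delta\big].
\]
Substituting $t+\omega=T+\gamma h$, $\ \dot\omega=-2(p-\eta)\mu h$ and the formulas for $\omega$, $L$ and $V$, this reduces to
\[
0>\Sigma-2LT+4(1+\gamma-\eta)\mu h .
\]
Now $\nu=(1-\eta)\mu+\delta-\gamma(1-\pi)\le(1-\eta)\mu$. We therefore reach a contradiction once we show that
\begin{equation}\label{goal}
\Sigma\ge2LT-4h\nu^+ .
\end{equation}

\medskip\noindent{\it Step 4: the two consumption rates.}
Let $P_+=A_+/B_+$ and $P_-=B_-/A_-$. Both exceed $1$. Lemma \ref{shape}(1) gives $B_+>0$ and $P_+P_-\le e^{2\gamma s}$, and Lemma \ref{shape}(2) gives
\begin{equation}\label{tangent}
A_-<\varphi_-\le\varphi_+^\gamma A_+^p<A_+ .
\end{equation}
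We claim that $P_+\le P_-$. Otherwise $P_-<e^{\gamma s}$ and, using $1-z_+<z_-$ and \eqref{ident},
\[
\frac{\varphi_+}{G_+}=1-z_++\frac1{P_+-1}<z_-+\frac1{P_--1}=\frac{\varphi_-}{|G_-|},\qquad
\frac{A_+}{G_+}=\frac{P_+}{P_+-1}<\frac{P_-}{P_--1}<P_-\frac{\varphi_-}{|G_-|}.
\]
With \eqref{tangent} this yields $\theta K=|G_-|/G_+<P_-^p<e^{p\gamma s}$, contrary to \eqref{Kbounds}. The claim follows. Lemma \ref{shape}(3) and $\kappa/\sigma_i^2\ge(1-\pi)L_0$ give
\begin{equation}\label{ells}
\ell_+\ge L_0\big(1-\pi+\pi e^sP_+^{-1/\gamma}\big),\qquad \ell_-\ge L_0\big(1-\pi+\pi e^{-s}P_-^{1/\gamma}\big).
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{equation}\label{sum}
\ell_++\ell_-\ge2L_0\ge2L .
\end{equation}

\medskip\noindent{\it Step 5: proof of \eqref{goal}.}

\noindent$\bullet$ {\it Case 1: $\nu\le0$.} We have $\ell_+\ge\ell_-$ by Lemma \ref{shape}(1). If $T\ge0$, then $\Sigma=T(\ell_++\ell_-)-\nu(\ell_+-\ell_-)\ge2LT$. If $T<0$, it suffices that $\Sigma\ge0$. This follows from Lemma \ref{shape}(4), because
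\[
\sigma_i^2\Sigma=\frac{c_+A_+'}{G_+}+\frac{c_-A_-'}{|G_-|}\ge\gamma c(0)-\gamma c(0)=0 .
\]

\noindent$\bullet$ {\it Case 2: $\nu>0$.} With $R=\ell_--L+2h$, we must show that
\[
\Phi:=\Sigma-2LT+4h\nu=(T-\nu)(\ell_++\ell_--2L)+2\nu R\ \ge\ 0 .
\]
As $T-\nu\ge t\ge0$, this follows from \eqref{sum} if $R\ge0$. Lemma \ref{shape}(3) gives $\ell_-\ge(1-\pi)L_0/(1-z_-)$, and hence
\[
R\ge\Delta_-\Big(2-\frac{L_0}{1-z_-}\Big)-\eta(m-\mu).
\]
If $\pi\le\frac34$, then $L_0\le2(1-\pi)$, so the first term is at least $2\Delta_-^2/(1-z_-)=2\pi(1-e^{-s})\Delta_-$. Since $m-\mu=\frac12\Delta_-(1-E_-/E_+)\le\frac12(1-e^{-s})\Delta_-$, we get $R\ge0$. If $\pi>\frac34$, then $L_0=2m$ and $\eta\le4(1-\pi)$. For $z_-\le\frac12$ the first term is then at least $4(1-\pi)\Delta_-$, and again $R\ge0$.

It remains to treat $\pi>\frac34$, $z_->\frac12$ and $R<0$. By Lemma \ref{zero}, $z^2G'$ is nondecreasing, so $G$ is a convex function of $-e^{-s}$. Comparing its slope at $z_+$ with the chord from $z_-$, and using \eqref{Kbounds},
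\[
t\ge\frac{1+\theta K}{e^{2s}-1}\ge t_0:=\frac1{(e^s-1)E_-}.
\]
The condition $z_->\frac12$ means $e^s<\pi/(1-\pi)$, so $t_0\ge(1-\pi)/(4m)$. Hence $\eta\mu\le\delta\le4mt_0$, and $\eta(t_0+\mu)\le4(1-\pi+m)t_0=2t_0$. Using also $\nu\le\mu$ and $2m-L=(2-\eta)(m-\mu)$, we obtain
\begin{align}
\Phi&\ge t_0(\ell_++\ell_--2L)+2\mu R\notag\\
&\ge t_0(\ell_+-2m)+(t_0+2\mu)(\ell_--2m)+4\mu(m-\mu+h).\label{Phi}
\end{align}
Let $\xi=P_-^{1/\gamma}-1>0$. By \eqref{tangent} and \eqref{Kbounds}, $1-1/P_+=G_+/A_+\le(P_--1)E_-/E_+$. Two applications of Bernoulli's inequality give $P_+^{-1/\gamma}\ge1-\xi E_-/E_+$. Thus \eqref{ells} implies
\[
\ell_+-2m\ge2m\pi\big(e^s-1-e^s\xi E_-/E_+\big),\qquad \ell_--2m\ge2m\pi\big(e^{-s}(1+\xi)-1\big).
\]
Since $R<0$ forces $\ell_-<2m$, we have $\xi<e^s-1$. Inserting these two bounds in \eqref{Phi} bounds $\Phi$ below by an affine function of $\xi\in[0,e^s-1]$. By \eqref{mirror}, its values at $\xi=0$ and $\xi=e^s-1$ are
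\[
\frac{2m\pi(1-e^{-s})}{E_-}\Big(1-\frac{2me^s}{E_+}\Big)+4\mu(m-\mu+h)
\qquad\text{and}\qquad 4(m-\mu)(\mu-h).
\]
The first is nonnegative because $2m\le\pi$, and the second because $\mu-h=z_--\frac12>0$. This proves \eqref{goal}, and hence \eqref{refl}.

\medskip\noindent{\it Step 6: conclusion.}
Choose $i$ with $\pi_i^*=\pi$. The left side of \eqref{refl} vanishes at $s=0$ together with its first derivative. Its second derivative is thus nonnegative: $\ddot G_i+2m_0\dot G_i\ge0$ at $s=0$, since $\omega(0)=m_0$. Then \eqref{Gs} at $s=0$ gives
\[
0\ge\tfrac12\ddot G_i+(\ell_i-m)\dot G_i\ge(\ell_i-L_0)\dot G_i .
\]
But Lemma \ref{zero} shows that $\dot G_i>0$ and $\ell_i>\kappa/(\sigma_i^2(1-\pi))\ge L_0$ there. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
By Proposition \ref{low}, we may assume that $\bar\pi>\frac12$. Let the discount rate vary over $[\rho,\infty)$. Each $v_i(x,y)$ is a finite supremum of convex functions of the discount rate on $(k(p),\infty)$, and so depends continuously on it. The same is true of $\pi_i^*$, which is the unique maximizer of the concave function $\varphi_i$. By Proposition \ref{high}, $\max_i\pi_i^*$ never equals $\bar\pi$. When the discount rate is so large that $\kappa\ge\bar\sigma^2/8$, the same proposition excludes every value in $[\bar\pi,1)$, so that $\max_i\pi_i^*<\bar\pi$. By continuity, this holds on all of $[\rho,\infty)$.
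\end{proof}

\section{The case of Poisson trading times}

From now on the drift $b$ and the volatility $\sigma$ are constant, and $\pi_M=b/(\gamma\sigma^2)$. When $d=1$ we omit the regime and write $\pi^*(\lambda)$ for the optimal proportion.

\subsection{Sharpness of the threshold}

Expansions of the following kind go back to \cite{rz,mat03,mat06}. We include a proof because the necessity of \eqref{cond} depends on the exact coefficient.

\begin{Proposition}\label{expansion}
Let $d=1$ and $0<\pi_M<1$. Then
\[
\lim_{\lambda\to\infty}\lambda\big(\pi^*(\lambda)-\pi_M\big)=\pi_M\big[\sigma^2(1-\pi_M)(2\pi_M-1)-\kappa\big].
\]
\end{Proposition}

\begin{proof}
Equation \eqref{Geq} reads $(\lambda-\mathcal B_\lambda)G=\gamma\sigma^2(z-\pi_M)\varphi$, where
\[
\mathcal B_\lambda g=\tfrac12\sigma^2(a^2g')'-\gamma\sigma^2[a(z-\pi_M)g]'+c\,(zg'+\gamma g)-\gamma\big[\kappa+\tfrac12p\sigma^2(z-\pi_M)^2\big]g .
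\]
All bounds below are uniform in $\lambda$ on compact subsets of $(0,1)$. By \eqref{bdry}, $c(0)\le\rho/\gamma$. Hence $(1-z)(\gamma/\rho)^\gamma\le\varphi\le\kappa^{-\gamma}$, and $c^p\le c(0)\varphi$ is bounded by Lemma \ref{shape}(4). Being concave, $\varphi$ and $c$ are uniformly Lipschitz, and $G$ is bounded.

Lemma \ref{resolvent} gives $\lambda G-\gamma\sigma^2(z-\pi_M)\varphi\to0$. Thus $\pi^*\to\pi_M$ and $G=O(1/\lambda)$. As $z^{1+\gamma}G'$ is nonnegative and nondecreasing, also $G'=O(1/\lambda)$. Equation \eqref{ode} at $\pi^*$ now shows that $c(\pi^*)\to\kappa$.

Next let $g=\lambda G/(\gamma\sigma^2\varphi(\pi_M))-(z-\pi_M)$. This function is bounded, and
\[
(\lambda-\mathcal B_\lambda)g=f:=\lambda(z-\pi_M)\Big(\frac{\varphi}{\varphi(\pi_M)}-1\Big)+\mathcal B_\lambda(z-\pi_M).
\]
Since $\lambda\varphi'$ is bounded, $f$ is bounded and uniformly Lipschitz. By Lemma \ref{resolvent} again,
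\[
-\lambda(\pi^*-\pi_M)=\lambda g(\pi^*)=f(\pi_M)+o(1)=\sigma^2\pi_M(1-\pi_M)(1-2\pi_M)+\kappa\pi_M+o(1).\qedhere
\]
\end{proof}

The numbers $p\in(0,1)$, $\sigma>0$, $\pi_M\in(0,1)$ and $\kappa>0$ determine $b$ and $\rho$. We say that {\it illiquidity always reduces investment} for these parameters if $\pi_i^*<\pi_M$ for every $d$, every generator $Q$, all $\lambda_1,\dots,\lambda_d>0$ and every regime $i$.

\begin{Theorem}\label{thmiff}
\begin{itemize}
\item[\bf(1)] If illiquidity always reduces investment, then $\kappa\ge\sigma^2(1-\pi_M)(2\pi_M-1)$. The converse holds whenever $\pi_M\notin(\frac12,\frac{1+p(1-p)}2)$.
\item[\bf(2)] For given $p$, $\sigma$ and $\kappa$, illiquidity always reduces investment for all $\pi_M\in(0,1)$ if and only if $\kappa\ge\sigma^2/8$.
\end{itemize}
\end{Theorem}

\begin{proof}
Necessity follows from Proposition \ref{expansion}, with $\pi_M=\frac34$ for (2). Sufficiency follows from Theorem \ref{thmmain}, together with $\Gamma\le\frac18$ for (2).
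\end{proof}

\begin{Remark}
The single-regime experiments of \cite{ggp} use $p=0.5$, $b=0.4$ and $\sigma=1$. Then $\pi_M=0.8$ and $\kappa=2(\rho-0.08)$, so illiquidity always reduces investment if and only if $\rho\ge0.14$. This includes the value $\rho=0.2$ chosen there. For $0.08<\rho<0.14$ and large $\lambda$, the agent rebalances to more than $80\%$ in stock.
\end{Remark}

\subsection{Monotonicity in the trading intensity}

\begin{Theorem}\label{thmmono}
Let $d=1$ and $b>0$.
\begin{itemize}
\item[\bf(1)] If $\kappa\ge\sigma^2$, then $\lambda\mapsto\pi^*(\lambda)$ is nondecreasing, and strictly increasing where it is positive.
\item[\bf(2)] If $\kappa<\sigma^2(1-\pi_M)(2\pi_M-1)$, then it is not nondecreasing.
\end{itemize}
\end{Theorem}

\begin{proof}
In case (2) we have $\frac12<\pi_M<1$, and $\pi^*(\lambda)$ tends to $\pi_M$ strictly from above by Proposition \ref{expansion}.

For (1), let $\lambda_1<\lambda_2$. The indices $1,2$ now refer to the two single-regime problems. Suppose that $\pi:=\pi^*(\lambda_1)>0$. We must show that $\varphi_2'(\pi)>0$. We use the coordinate $s$ centred at $\pi$, and note that $\pi<\pi_M$ by Theorem \ref{thmmain} or Lemma \ref{zero}.

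\medskip\noindent{\it Step 1: a linear equation.}
Put $\phi_k=\varphi_k/\varphi_k(\pi)$, $\ \hat A_k=A_k/\varphi_k(\pi)$ and $\kappa_k=\varphi_k(\pi)^{-1/\gamma}$. Additional trading times can be ignored, so $\varphi_2\ge\varphi_1$ and $\kappa_1\ge\kappa_2\ge\kappa$. Subtracting the normalized equations \eqref{ode}, we find that $f=z^{-p}(\phi_2-\phi_1)$ satisfies $f=0$ at $s=0$ and
\[
\mathcal Nf:=\Lambda f-\tfrac12\ddot f-\beta(s)\dot f=g,
\]
where $\Lambda=(\rho+\lambda_2-pb)/\sigma^2+p\gamma/2>0$ and
\begin{gather*}
\beta=\gamma(\pi_M-\tfrac12)+\frac p2+\frac{\tilde c}{\sigma^2(1-z)},\\
\sigma^2z^pg=(\lambda_2-\lambda_1)(1-\phi_1)+\lambda_2(\max\phi_2-1)-\gamma(\kappa_1-\kappa_2)\hat A_1^{-p/\gamma}.
\end{gather*}
Here $\tilde c$ comes from the mean value theorem and lies between $c_2$ and $(\kappa_2/\kappa_1)c_1$. We have $c_2/(1-z)\ge\kappa$ and $c_1/(1-z)\ge c_1(0)\ge\kappa_1$, and both ratios are bounded by Proposition \ref{known}. So $\beta$ is bounded, and $\beta\ge\beta_0:=\gamma m+\frac p2+1>\frac12$.

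The function $\hat A_1-1$ has the sign of $s$. By convexity it is at least $\hat A_1'(\pi)(z-\pi)$, where $\hat A_1'(\pi)>0$. Moreover $\frac d{ds}[z^{-p}(1-\phi_1)]=pz^{-p}(1-z)(\hat A_1-1)$. Define
\[
F(s)=\int_0^sz^{-p}(1-z)(z-\pi)\,ds',\qquad k_1=\frac{p(\lambda_2-\lambda_1)\hat A_1'(\pi)}{\sigma^2}>0,\qquad k_2=(-g|_{s=0})^+ .
\]
Since $z^{-p}$ is decreasing, it follows that $g\ge k_1F-k_2$ for $s>0$. If $k_2>0$, then also $g\le k_1F-k_2$ for $s<0$.

\medskip\noindent{\it Step 2: a barrier.}
Let $\mathcal N_0$ be $\mathcal N$ with $\beta$ replaced by $\beta_0$. On each half-line, let $j$ be the solution of $\mathcal N_0j=\dot F$, $j(0)=0$, given by the Green function. It has the sign of $s$, is bounded for $s>0$, and is $O(e^{p|s|})$ for $s<0$. With $\theta_\pm=(\beta_0^2+2\Lambda)^{1/2}\mp\beta_0$, integration by parts gives
\[
\tfrac12\dot\jmath(0\pm)=\delta_\pm:=\int_0^\infty e^{-\theta_\pm s}|\dot F(\pm s)|\,ds .
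\]
By \eqref{logs}, and because $\mu$ lies between $0$ and $m\in(-\frac12,\frac12)$,
\[
\frac d{ds}\log\frac{|\dot F(-s)|}{\dot F(s)}=1+p+2(1+\gamma)\mu<2\beta_0=\theta_--\theta_+ .
\]
Hence $\delta_+>\delta_->0$. The primitive $J=\int_0^sj$ satisfies $\mathcal N_0J=F-\delta_\pm$ for $\pm s>0$. As $\beta\ge\beta_0$, we get $\mathcal NJ\le F-\delta_+$ for $s>0$ and $\mathcal NJ\ge F-\delta_-$ for $s<0$.

\medskip\noindent{\it Step 3: comparison.}
If $k_2<k_1\delta_+$, then $\mathcal N(f-k_1J)\ge k_1\delta_+-k_2>0$ for $s>0$. Otherwise $k_2>k_1\delta_->0$, and $\mathcal N(f-k_1J)\le k_1\delta_--k_2<0$ for $s<0$. The maximum principle applies on both half-lines: $e^{\eps s}$ for small $\eps>0$ and $e^{-s}$ are strict supersolutions that dominate $f-k_1J$ at $+\infty$ and $-\infty$, respectively. Thus $f-k_1J\ge0$ on $(0,\infty)$ in the first case, and $f-k_1J\le0$ on $(-\infty,0)$ in the second. In both cases $\dot f(0)\ge0$, and equality would contradict the strict differential inequality at $s=0$. So $\dot f(0)>0$, which means $\varphi_2'(\pi)>0$.
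\end{proof}

\section{Conclusion}

For power utility with $0<p<1$ and a Black--Scholes stock, we compared the optimal rebalancing target with the Merton proportion under arbitrary Markov liquidity regimes. Unless $\frac12<\pi_M<\frac{1+p(1-p)}2$, the target is lower for all such regimes exactly when \eqref{cond} holds, a condition that involves only the frictionless problem.

We have not determined the exact threshold inside that interval. There it lies between $\sigma^2(1-\pi_M)(2\pi_M-1)$ and $\sigma^2\Gamma(\pi_M)$. We also do not know whether the condition $\kappa\ge\sigma^2$ for monotonicity can be weakened to \eqref{cond}. Price jumps at liquidity shocks and the case $p\le0$ are not covered.

\appendix

\section{Concavity of the consumption function}

We prove Proposition \ref{concave} by discretizing consumption. The two closure properties below follow the argument of \cite{ck}.

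Let $\mathcal K$ be the set of continuous, nondecreasing functions $w$ on $\R_+^2$, homogeneous of degree $p$, such that on $(0,\infty)^2$ the derivative $\partial_xw$ exists and is positive and $C_w=(\partial_xw)^{-1/\gamma}$ is concave. Then $C_w$ is nondecreasing, so $w$ is concave in $x$. The function $U(x+y)$ belongs to $\mathcal K$.

\medskip\noindent{\it Step 1: mixtures.}
Let $w(x,y)=\E[\xi\,w_J(x,yS)]$, where $w_J$ is drawn from finitely many elements of $\mathcal K$, $\xi\ge0$, $S>0$ and $0<\E[\xi(1+S)^p]<\infty$. Monotone convergence of difference quotients gives
\[
C_w(x,y)=\big(\E[\xi\,C_{w_J}(x,yS)^{-\gamma}]\big)^{-1/\gamma}.
\]
The map $Z\mapsto(\E[\xi Z^{-\gamma}])^{-1/\gamma}$ is increasing, and it is concave by the reverse Minkowski inequality. Hence $w\in\mathcal K$.

\medskip\noindent{\it Step 2: one consumption decision.}
For $w\in\mathcal K$ and $\eps>0$, let
\[
\mathcal Sw(x,y)=\max_{0\le\eps c\le x}\{\eps U(c)+w(x-\eps c,y)\}.
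\]
For $x,y>0$, the maximizer is $\hat c=\sup\{c\in[0,x/\eps):c<C_w(x-\eps c,y)\}>0$. The set of triples $(x,y,c)$ in this formula is convex, so $\hat c$ is concave. The function $\mathcal Sw(\cdot,y)$ is concave, and $x'\mapsto\eps U(\hat c+(x'-x)/\eps)+w(x-\eps\hat c,y)$ touches it from below at $x$. Therefore $\partial_x\mathcal Sw=\hat c^{-\gamma}$, and $\mathcal Sw\in\mathcal K$.

\medskip\noindent{\it Step 3: approximation.}
Modify \eqref{dpp} as follows: at each time $k\eps<\tau_1$, the agent withdraws an amount $\eps c_k$ from her cash and receives the utility $e^{-\rho k\eps}\eps U(c_k)$. Let $v_i^\eps$ be the resulting value. Rewards are nonnegative, so $v_i^\eps$ is the increasing limit of the finite-horizon values, given by $w_i^0=0$ and
\[
w_i^{n+1}=\mathcal S\,\E_i\Big[e^{-\rho\tau_1}\bar\varphi_{I_{\tau_1}}U(x+yS_{\tau_1})1_{\tau_1\le\eps}+e^{-\rho\eps}w^n_{I_\eps}(x,yS_\eps)1_{\tau_1>\eps}\Big].
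\]
By Steps 1 and 2, $w_i^n\in\mathcal K$ for $n\ge1$.

Given a rate $c$ admissible in \eqref{dpp}, withdraw $\int_{(k-1)\eps}^{k\eps}c_t\,dt$ at time $k\eps<\tau_1$, for $k\ge1$. Conversely, given withdrawals $\eps c_k$, consume at rate $c_k$ on $[k\eps,(k+1)\eps)$ until $\tau_1$. Both operations delay spending, so they leave at least as much cash at $\tau_1$. Let $\bar\lambda=\max_i\lambda_i$. On $\{\tau_1>t\}$ we have $\P(\tau_1>t+\eps\mid\mathcal F_t)\ge e^{-\bar\lambda\eps}$. Together with Jensen's inequality, this gives
\[
e^{-(\rho+\bar\lambda)\eps}v_i\le v_i^\eps\le e^{(\rho+\bar\lambda)\eps}v_i .
\]
A diagonal sequence of elements of $\mathcal K$ thus converges to $v_i$ on a countable dense set. By monotonicity and the continuity of $v_i$, it converges on $(0,\infty)^2$. These functions are concave in $x$ and $v_i$ is differentiable, so their $x$-derivatives converge too. Hence $C_i$ is a pointwise limit of concave functions. \qed

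\section{A resolvent estimate}

\begin{Lemma}\label{resolvent}
On $J=[z_0-l,z_0+l]$, let $\mathcal B_\lambda$ be linear second-order differential operators with uniformly bounded coefficients and nonnegative leading coefficient. Suppose that $(\lambda-\mathcal B_\lambda)g_\lambda=f_\lambda$, where the $g_\lambda\in C^2(J)$ are uniformly bounded, and the $f_\lambda$ are uniformly bounded and uniformly Lipschitz. Then $\lambda g_\lambda-f_\lambda\to0$ as $\lambda\to\infty$, locally uniformly in the interior of $J$.
\end{Lemma}

\begin{proof}
Fix $z_1\in J$ and let $r=\lambda g_\lambda-f_\lambda(z_1)$. There is a constant $M$, independent of $z_1$ and $\lambda\ge1$, such that $|r|\le M\lambda$ and $|(\lambda-\mathcal B_\lambda)r|\le M\lambda|z-z_1|+M$. For $\eps>0$ and a small fixed $\theta>0$, put
\[
\psi(z)=2M\sqrt{(z-z_1)^2+\eps^2}+M\lambda\,\frac{\cosh(\theta\sqrt\lambda\,(z-z_0))}{\cosh(\theta\sqrt\lambda\,l)} .
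\]
For large $\lambda$ we have $(\lambda-\mathcal B_\lambda)\psi\ge M\lambda|z-z_1|+M$ on $J$, and $\psi\ge|r|$ at its endpoints. The maximum principle gives $|r(z_1)|\le\psi(z_1)=2M\eps+o(1)$, locally uniformly for $z_1$ in the interior of $J$. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
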